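# Reachability for Multi-Linear Systems with and without the λ-Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-linear system moves a point with constant velocity inside each region of a finite polyhedral partition. Tveretina and Funke decide point-to-point reachability in dimension three by accelerating cycles that satisfy a collinearity condition, the λ-property. They propose the same treatment for hypercycles, which are cycles of cycles.

We show that cycles need no such condition: in dimension at most four, reachability is decidable for all ultimately cyclic trajectories. In dimension three it is also decidable for trajectories that follow a given reduced hypercycle pattern forever, if its cycles act by translations.

We then show where this approach ends, allowing lower-dimensional regions and zero velocities. In dimension three, reachability is undecidable for hypercycles with a single inner cycle, even if all cycles have the λ-property. Recognising λ-systems is undecidable too. In dimension four, reachability is undecidable for λ-systems with a single inner cycle. The last result rests on a planar map with only two affine pieces for which reaching a half-plane is undecidable.

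## 1 Introduction

Safety verification of a hybrid system comes down to asking whether a bad state can be reached. Exact answers are available only for restricted models, such as timed automata [1]. It is therefore useful to know which restrictions are really needed.

Multi-linear systems, also called piecewise constant derivative systems, are a standard test case. Reachability is decidable for them in the plane [12] and undecidable in dimension three [2]. Models between these two cases are studied in [3, 16].

Tveretina and Funke [17] approach dimension three through the shape of trajectories. They consider systems in which every trajectory ends in a cycle or a hypercycle. They require the successive points of a cycle on a boundary element to lie on a line, and these lines to move geometrically from one round of a hypercycle to the next. Such systems are called λ-systems. Their algorithm proves unreachability by finding an infinite λ-cycle. They also state that hypercycles satisfying an infinity criterion can be handled, and that λ-systems can be recognised.

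*Contribution.* We prove the following, with the definitions of Section 2.

1. In dimension at most four, reachability is decidable for every trajectory whose signature is finite or ultimately periodic (Theorem 3.3). This removes the λ-property from the algorithm of [17]. It is an application of known results on linear recurrences.
2. In dimension three, reachability is decidable on infinite hypercycles with a given reduced pattern whose cycles are translations (Theorem 4.4). The rounds need not be related geometrically, and the signature may be aperiodic. For bounded boundary elements this holds in every dimension.
3. The first result does not extend to hypercycles with even one inner cycle. The second does not extend from translations to shears. Both failures occur in fixed 3-dimensional systems in which every cycle is a λ-cycle (Theorem 5.5).
4. It is undecidable whether a 3-dimensional system is a λ-system (Theorem 5.6). This corrects Theorem 3.8 of [17], whose proof uses a lemma refuted by Example 5.3.
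5. In dimension four, reachability is undecidable for a fixed λ-system in which every infinite trajectory ends in a hypercycle with one inner cycle (Theorem 5.9).

The negative results use lower-dimensional regions, as does the second example of [17], and the zero vector outside a bounded set.

For the last result we show that a planar map with two affine pieces can simulate a universal machine, with halting detected by a half-plane (Theorem 5.8). Undecidability is known for two variables and many pieces [10, 5], and for two pieces and many variables [6]. We know of no earlier result with two of each.

## 2 Multi-Linear Systems

All input data are rational. A *polyhedron* is the solution set of finitely many strict or non-strict linear inequalities. It may have empty interior. We follow [17], but fix a convention for boundary points and a specific choice of boundary elements.

**Definition 2.1 (Multi-linear system, trajectory).** A *multi-linear system* is a partition of $\mathbb R^d$ into finitely many polyhedra, called regions, with a vector $c_P$ for each region $P$.

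The trajectory from $x\in P$ moves along $x+tc_P$. If there is a least $t>0$ with $x+tc_P\notin P$, this point is the next *break point*, and the trajectory continues from it. Otherwise the trajectory ends with the part of the ray that lies in $P$. Trajectories are not continued beyond infinitely many break points.

**Definition 2.2 (Signature).** A *boundary element* is a nonempty set $\overline P\cap P'$, labelled by the pair of distinct regions $(P,P')$. The *signature* of a trajectory lists the boundary elements crossed at its break points. A point $x\in e_0$ *follows* the word $e_0e_1\dots e_l$ if the signature of its trajectory begins with $e_1\dots e_l$.

A boundary element has dimension at most $d-1$.

**Lemma 2.3.** *The points that follow $w=e_0\dots e_l$ form a computable polyhedron $\operatorname{Dom}(w)$. On it, the $l$-th break point is given by a computable rational affine map $F_w$.*

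*Proof.* By composition it suffices to treat $l=1$. Let $e_0\subseteq P$ and $e_1=\overline P\cap P'$. The pairs $(x,t)$ with $x\in e_0$, $t>0$ and $x+tc_P\in e_1$ form a polyhedron. For each such pair the segment $[x,x+tc_P)$ lies in $P$, so $t$ is the exit time of $x$. The polyhedron is therefore the graph of a function. A function with a convex graph is affine. ∎

**Definition 2.4 (Cycle, hypercycle).** A word is *simple* if it has no nonempty factor $vv$. A *cycle* is a part of a trajectory with signature $\sigma^k$, where $k\ge2$ and $\sigma$ is simple and nonempty. Each copy of $\sigma$ is a *turn*.

A *hypercycle* is a part of a trajectory consisting of at least two *rounds*, each with a signature
$$\sigma_1'\sigma_1^{k_1}\cdots\sigma_m'\sigma_m^{k_m},\qquad k_i\ge2 .$$
Here all words are simple, the $\sigma_i$ are nonempty, and $\sigma_1'$ is nonempty if $m=1$. The exponents may depend on the round. The list of words is the *pattern*, and $m$ is the number of *inner cycles*. The hypercycle is *infinite* if it has infinitely many rounds.

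**Definition 2.5 (λ-property).** A cycle is a *λ-cycle* if, at each position of $\sigma$, the points of successive turns satisfy $x^{j+1}-x^j=\lambda(x^j-x^{j-1})$ for some constant $\lambda$. The line through them is a *λ-line*.

A hypercycle is a *λ-hypercycle* if corresponding λ-lines in any four consecutive rounds are parallel and their successive distances satisfy $\Delta_2^2=\Delta_1\Delta_3$. A *λ-system* is a system in which all cycles are λ-cycles and all hypercycles are λ-hypercycles.

The equation $\Delta_2^2=\Delta_1\Delta_3$ is the ratio condition of [17], written so that it makes sense for zero distances.

## 3 Deciding Reachability for Cycles

### 3.1 The Reachability Problem

**Definition 3.1 (Reachability problem).** Given a multi-linear system and rational points $x,y$, decide whether $y$ lies on the trajectory from $x$.

We use the decidability of three problems over the rationals:

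- whether all terms of a linear recurrence sequence of order at most five are non-negative [15];
- whether a linear recurrence sequence of order at most four has a zero [13, 18];
- whether $F^k(z)=z'$ for some $k\ge0$, given an affine map $F$ and points $z,z'$ [9].

### 3.2 Reachability without the λ-Property

**Lemma 3.2 (Infinity test).** *Let $d\le4$ and let $\sigma$ be a word with first letter $e$. It is decidable whether a given point $z\in e$ follows $\sigma\sigma\sigma\cdots$.*

*Proof.* Compose $F_{\sigma e}$ with a rational projection onto the affine hull of $e$. This gives a self-map $F$ of an affine space of dimension at most three, equal to $F_{\sigma e}$ on $\operatorname{Dom}(\sigma e)$. We must decide whether $F^k(z)\in\operatorname{Dom}(\sigma e)$ for all $k$.

Let $g\ge0$ or $g>0$ be a constraint of this polyhedron. By the Cayley–Hamilton theorem, $g(F^k(z))$ satisfies a linear recurrence of order at most four. We test it for non-negativity and, if the constraint is strict, for zeros. ∎

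**Theorem 3.3.** *For $d\le4$ there is a procedure for the reachability problem that never answers wrongly, and that halts whenever the signature from $x$ is finite or ultimately periodic. The period need not be given.*

*Proof.* Simulate the trajectory, and answer if it meets $y$ or ends. In parallel, apply Lemma 3.2 to all break points $z$ and all words $\sigma$. If the signature is ultimately periodic, some test succeeds. Let $F$ be the corresponding map.

Let $Y$ consist of the first $|\sigma|$ break points of the trajectory from $y$, as far as they exist. If $y$ is met after $z$, then some point $F^k(z)$ that comes after it belongs to $Y$.

For each $y'\in Y$, use [9] to decide whether $y'$ is on the $F$-orbit of $z$ and whether it is periodic under $F$. If both hold for some $y'$, the trajectory closes up, and we simulate until it does. Otherwise each $y'$ occurs at most once, at a computable index, and we simulate up to the last such index. ∎

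## 4 Algorithm for Hypercycles of Translations

In this section the indices of a pattern are read modulo $m$, and $e_j$ is the first letter of $\sigma_j$.

**Definition 4.1 (Reduced pattern, translation pattern).** A pattern is *reduced* if, for every $j$, the word $\rho_j=\sigma'_{j+1}\sigma_{j+1}\sigma_{j+1}$ is not a prefix of $\sigma_j\sigma_j\cdots$. It is a *translation pattern* if each $F_{\sigma_je_j}$ acts on its domain as the translation by a vector $v_j$.

Being reduced means that each cycle is really left before the next one has made two turns.

Fix an infinite hypercycle with a reduced translation pattern. For $j\ge1$, let $q_j$ be the point at which its $j$-th cycle begins its last turn but one. The signature deviates from $\sigma_j\sigma_j\cdots$ a fixed number of letters after $q_j$, so the $q_j$ can be found by simulation. Put
$$D_j=\operatorname{Dom}(\sigma_j\sigma_j\rho_j),\qquad G_j=F_{\sigma_j\sigma_j\sigma'_{j+1}e_{j+1}} .$$
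Then
$$q_j\in D_j,\qquad q_{j+1}\in G_j(q_j)+\mathbb Zv_{j+1}.\tag{1}$$
Let $R_j$ be the recession cone of $D_j$, and let $U_j$ be its linear span. Thus $D_j+R_j=D_j$, and $D_j$ lies within a computable distance of $U_j$.

**Lemma 4.2.**

*(a) If $p\in D_j$ and $k\ge1$ is an integer, then $p+kv_j\notin D_j$. Hence (1) determines $q_{j+1}$ from $q_j$.*

*(b) There is a rational linear form $l_j$ with $l_j(v_j)=1$ that is bounded on $D_j$.*

*(c) If $d=3$, then $\dim U_j\le1$.*

*Proof.* (a) Otherwise $p+v_j\in D_j$ by convexity. Then $p$ follows both $\sigma_j^2\rho_j$ and $\sigma_j^3\rho_j$. These words first deviate from $\sigma_j\sigma_j\cdots$ at different positions, which is impossible.

(b) If $v_j=r-r'$ with $r,r'\in R_j$, then the points $q_j+r'$ and $q_j+r$ contradict (a). So $v_j\notin U_j$, and we choose $l_j$ to vanish on $U_j$.

(c) Both $U_j$ and $v_j$ are parallel to $e_j$, which has dimension at most two. ∎

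Write $p_b=q_{bm+1}$ for $b\ge0$. The next lemma bounds denominators. Kurganskyy and Potapov [11] used their growth to decide reachability for certain one-dimensional maps.

**Lemma 4.3.** *Given $y$, one can compute a finite set $Y$ and an integer $N$ such that:*

*(a) if $y$ is met after $p_b$, then $p_{b'}\in Y$ for some $b'>b$;*

*(b) if $p_b\in Y$, then $p_0,\dots,p_b\in\frac1N\mathbb Z^d$.*

*Proof.* (a) Let $y'$ be the first break point of the trajectory from $y$. If there is none, take $Y=\emptyset$. Suppose that $y'$ comes after $q_j$ and not after $q_{j+1}$. Then
$$q_{j+1}\in F_w(y')+\mathbb Zv_{j+1}$$
for a suffix $w$ of $\sigma_j^2\sigma'_{j+1}e_{j+1}$ or of $\sigma_{j+1}e_{j+1}$. There are finitely many choices of $j \bmod m$ and $w$. By Lemma 4.2(a), each gives at most one candidate for $q_{j+1}$, and hence at most one for the next $p_{b'}$. Let $Y$ be the set of the latter candidates.

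(b) Let $B$ be the linear part of $G_m\circ\dots\circ G_1$. By (1), we can compute $N_0$ such that $\frac1{N_0}\mathbb Z^d$ contains $p_0$, the set $BY$, and all the vectors $p_{i+1}-Bp_i$.

Suppose $p_b\in Y$, and put $P(z)=\sum_{i\le b}p_iz^i$. Then $W(z)=(I-zB)P(z)$ has coefficients in $\frac1{N_0}\mathbb Z^d$. Write $\det(I-zB)=c\,\chi(z)$ with $c\in\mathbb Q$ and $\chi\in\mathbb Z[z]$ primitive. We obtain
$$\chi(z)P(z)=c^{-1}\operatorname{adj}(I-zB)\,W(z).$$
The right side has a computable common denominator $N$ that does not depend on $b$. By Gauss's lemma, $NP(z)$ has integer coefficients. ∎

If $U_1=\mathbb Ru$ is a line, with $u$ rational, we also follow the motion along it. Let $G_j'$ be the linear part of $G_j$, and define
$$u_1=u,\qquad u_{j+1}=G_j'u_j-l_{j+1}(G_j'u_j)\,v_{j+1}.$$
Choose a rational linear form $s$ with $s(u)=1$, and put $s_b=s(p_b)$ and $\mu=s(u_{m+1})$. We have $p_b=s_bu+O(1)$. By (1) and Lemma 4.2(b),
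$$q_{j+1}=G_j(q_j)-l_{j+1}(G_j(q_j))\,v_{j+1}+O(1).$$
Hence, for a computable $K$,
$$q_{bm+j}=s_bu_j+O(1)\quad(1\le j\le2m+1),\qquad |s_{b+1}-\mu s_b|\le K.\tag{2}$$

**Algorithm.** Simulate the trajectory and return *true* if it meets $y$. After each new point $q_j$, apply the following rules.

- **Denominator.** If some $p_b\notin\frac1N\mathbb Z^d$, return *false*.
- **Escape.** If $U_1$ is a line, $|\mu|>1$, and some $|s_b|$ exceeds $K/(|\mu|-1)$ and all values of $|s|$ on $Y$, return *false*.
- **Drift.** Look for an index $j$ and a positive multiple $t$ of $m$ such that the vectors $\delta_i=q_{i+t}-q_i$ satisfy $\delta_{j+t}=\delta_j$ and $\delta_i\in R_i$ for $j\le i<j+t$. If they exist and one of these $\delta_i$ is zero, return *false*. If they exist and none is zero, simulate until the progressions $q_i+r\delta_i$, $r\ge0$, have made their last visit to $Y$, and return whether $y$ was met.

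The escape rule is the radius argument used for rounded linear systems in [4].

**Theorem 4.4.** *Suppose that, from a given break point on, the trajectory from $x$ is an infinite hypercycle with a given reduced translation pattern. If $d=3$, or if the boundary elements of the pattern are bounded, the algorithm decides whether $y$ is reachable from $x$.*

*Proof.* *Correctness.* The denominator rule is correct by Lemma 4.3. When the escape rule applies, (2) shows that $|s_b|$ increases from then on, so $Y$ is never met again.

For the drift rule, let $j\le i<j+t$ and $r\ge0$. The point $q_{i+1}+r\delta_{i+1}$ lies in $D_{i+1}$. By (1), it is congruent to $G_i(q_i+r\delta_i)$ modulo $\mathbb Zv_{i+1}$. Lemma 4.2(a) and induction give $q_{i+rt}=q_i+r\delta_i$. If some $\delta_i=0$, the trajectory has closed up and has been seen in full. Otherwise each progression visits $Y$ finitely often, and Lemma 4.3(a) applies.

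*Termination.* Suppose the algorithm does not stop. Then all $p_b$ lie in $\frac1N\mathbb Z^d$. If they are bounded, two of them coincide, and the drift rule applies with all $\delta_i=0$. So they are unbounded. Hence $d=3$, the space $U_1$ is a line, and $|\mu|\ge1$ by (2). The escape rule excludes $|\mu|>1$, so $\mu=\pm1$.

By (2), $s_b$ is unbounded on even $b$. Changing the signs of $u$ and $s$ if necessary, choose a sequence of even indices along which $s_b$ increases to $+\infty$. Then (2) gives $u_j\in R_j$ for $1\le j\le 2m+1$. In particular $u_{m+1}=\mu u$, so the sequence $(u_j)$ has period $2m$.

Choose an integer $M>0$ such that all $Ml_{j+1}(G_j'u_j)$ are integers. The vectors $p_b-s_bu$ and the residues of $s_b$ modulo $M$ take finitely many values. So there are even $b<b'$ with $p_{b'}-p_b=hMu$ for an integer $h\ge1$. By Lemma 4.2(a) and induction,
$$q_{b'm+j}=q_{bm+j}+hMu_j\qquad(j\ge1).$$
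The drift rule therefore applies with $t=(b'-b)m$, a contradiction. ∎

## 5 Undecidability for Hypercycles

### 5.1 Building Systems

Realising piecewise affine maps as return maps goes back to [2]. We need a version that controls all trajectories.

**Lemma 5.1.** *Let $d\ge3$. Let $K_1,\dots,K_r\subset\mathbb R^{d-1}$ be pairwise disjoint nonempty bounded polyhedra, called pieces. Let $F_i$ be rational affine maps with non-negative determinants and pairwise disjoint images $F_i(K_i)$. One can construct a $d$-dimensional system with the following properties.*

- *From $(p,0)$ with $p\in K_i$, the trajectory makes a lap to $(F_i(p),0)$. The lap has a fixed signature $w_i$ without repeated letters. This word consists of letters private to $K_i$, followed by the letters of a common return tube.*
- *A trajectory stops if it leaves the return tube outside the pieces.*
- *Every point that is neither on a lap nor in the return tube is stationary.*

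*Proof.* Call the last coordinate $z$. We move bodies upwards through layers of height one, each described here as $0\le z<1$. A body $K$ is translated by $v$ using the prism $\{(p+tv,t):p\in K,\ 0\le t<1\}$ with vector $(v,1)$.

Next consider a map $p\mapsto p+\psi(p)v$ with determinant $\delta\ge0$, where $\psi$ is affine. After rescaling $\psi$ and $v$ and splitting off a translation, we may assume $0<\psi<1$ on $K$. The map is realised by two regions:

- $\{(p,z):p\in K,\ 0\le z<1-\psi(p)\}$, with vector $(0,1)$;
- $\{(p+tv,\,1-\psi(p)+t):p\in K,\ 0\le t<\psi(p)\}$, with vector $(v,1)$.

They are disjoint, since $z+\psi-1$ is negative on the first and equals $t\delta$ on the second. By Gaussian elimination, each $F_i$ is a product of such maps.

To avoid collisions we use a classical separation argument attributed to de Bruijn. Choose rational points $a_i\in K_i$, put $b_i=F_i(a_i)$, and take $T$ large. First translate each $K_i$ by $Ta_i$. The bodies stay disjoint because $K_i+ta_i\subseteq(1+t)K_i$ for $t\ge0$.

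Then apply the linear part of $F_i$ about the centre $(1+T)a_i$. Move the centres to $(1+T)b_i$ along a fixed collision-free rational polygonal motion from $(a_i)$ to $(b_i)$, scaled by $1+T$. During these stages each body stays within a distance of its centre that is independent of $T$. So there are no collisions when $T$ is large. Finally translate by $-Tb_i$. This is the first stage reversed, applied to the images.

Let $H$ be the total height, and let all layers lie over $[-R,R]^{d-1}$. For a point of this cube at height $H$, put $h=R+1-x_1$. Send it up to $z=H+h$, across to $x_1=R+1+h$, down to $z=-h$, back to $x_1=R+1-h$, and up to $z=0$. The five sets swept out are disjoint polyhedra and form the return tube. Divide the rest of space into polyhedra with vector zero. ∎

Our 3-dimensional systems are assembled from one planar component. For an integer $p\ge1$, a *$p$-site* has local coordinates $(u,\varepsilon)$ with $0<\varepsilon\le1$. It contains the *loop piece*
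$$L=\{p\varepsilon/2\le u\le1+4p\varepsilon\},\qquad (u,\varepsilon)\mapsto(u-p\varepsilon,\varepsilon).$$
This map is a shear. Different sites are placed far apart.

A number $n\ge1$ *enters* the site as the point $(1+4p\varepsilon,\varepsilon)$ with $\varepsilon=1/n$. The segment of entry points is disjoint from the image of $L$. An entering point makes at least four laps through $L$ and arrives at $(\rho\varepsilon,\varepsilon)$, where $\rho$ is the residue of $n$ modulo $p$ in $[-p/2,p/2)$.

An *exit* is a piece inside $\{-p\varepsilon/2\le u<p\varepsilon/2\}$. It is mapped either to a distant stationary point, or to the entry point of some site with $\varepsilon'=a\varepsilon+bu$. In the second case we restrict the piece to $0<\varepsilon'\le1$, and its effect is
$$n\mapsto \frac{n}{a+b\rho}.\tag{3}$$
If several exits lead to one site, we map them to disjoint parallel segments of an auxiliary rectangle, and project that rectangle onto the entry segment. Lemma 5.1 then applies.

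**Lemma 5.2.** *In a system built from sites, every cycle runs through a single loop piece and is a λ-cycle with $\lambda=1$. At each position, the λ-lines are parallel, and their distances are proportional to the differences of their values of $\varepsilon$.*

*Proof.* Suppose that the word $\sigma$ of a cycle contains a private letter of a piece that is not a loop piece. Between two occurrences of this letter, the trajectory enters a site. So $\sigma\sigma$ has a factor $w_L^4$ of length at most $|\sigma|$. At least half of this factor lies in one copy of $\sigma$, and that half contains a square. This contradicts simplicity.

Laps through $L$ stay in their site, so $\sigma$ is a rotation of one word $w_L$. The iterates of the shear are equally spaced on a line $\varepsilon=\text{const}$. The points at any other position are their images under a fixed injective affine map. ∎

**Example 5.3.** Use coordinates $(u,t)$ with $0\le t<1$, and apply Lemma 5.1 to
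$$\{1\le u\le5+3t/2\}:\ (u,t)\mapsto(u-1,t),\qquad \{0\le u<1\}:\ (u,t)\mapsto(5+3u/2,u).$$
The proof of Lemma 5.2 shows that all cycles are λ-cycles. Each round replaces $t$ by the fractional part of $3t/2$. Starting at $(23/4,1/2)$, we get $t=\frac12,\frac34,\frac18,\frac3{16},\dots$. The distances $\frac14,\frac58,\frac1{16}$ are not in geometric progression. This refutes Lemma 3.7 of [17], which asserts that all hypercycles of such a system are λ-hypercycles.

Two values of $t$ with the same future signature must be equal, since their difference is multiplied by $3/2$ in each round. Here the denominators double, so the signature is not ultimately periodic. Theorem 4.4 nevertheless applies to this trajectory.

### 5.2 Hypercycles in Dimension Three

Fix a two-counter machine for which halting from a given configuration is undecidable [14]. Its states are $1,\dots,s$ with $s\ge2$. We arrange that it empties its counters before entering the halting state $s$, where it then stays. The *code* of the configuration $(q,a,b)$ is $(1,q,a+1,b+1)$ if $q\ne s$, and $(2,s,a+1,b+1)$ otherwise.

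We use two commands on vectors $\mathbf c\in\mathbb N^4$:

- $\mathrm{add}(\mathbf u)$ adds $\mathbf u\in\mathbb Z^4$. It may be applied only if all entries of $\mathbf c$ are positive and the result is non-negative.
- $\mathrm{test}(i,\mathbf w)$ adds $\mathbf w$ if $c_i=0$. All entries of $\mathbf w$ must be at least $2$. It may be applied only if the entries of $\mathbf c$ other than $c_i$ are positive.

Additions triggered by a zero also underlie the Waterfall Model, a programming language due to ais523. We write $\mathbf 1=(1,1,1,1)$, and $\mathbf e_i$ for the unit vectors.

**Lemma 5.4.** *There is a fixed list of commands that takes the code of each configuration to the code of its successor.*

*Proof.* If $\mathbf c$ is positive and $c_i\ge k$, the instruction "if $c_i=k$, add $\mathbf w$" is carried out by
$$\mathrm{add}(-k\mathbf e_i),\quad\mathrm{test}(i,\mathbf w),\quad\mathrm{add}(k\mathbf e_i).$$

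Given arbitrary $\mathbf w_1,\dots,\mathbf w_t\in\mathbb Z^4$, we can also add $\mathbf w_{c_2}$ to a positive vector with $c_2\le t$, provided the result is positive. Take $K$ large. For $k=1,\dots,t$ in turn, execute "if $c_2=k$, add $\mathbf w_k+K\mathbf 1$". Then add $-K\mathbf 1$. Exactly one instruction fires, because afterwards $c_2>t$. Call this a case statement.

Now execute "if $c_3=1$, add $s\mathbf 1$". Use a case statement to subtract $s$ from $c_1,c_3,c_4$ when $c_2>s$. Execute "if $c_4=1$, add $2s\mathbf 1$". The value $c_2\le4s$ now determines the state and the outcomes of both zero tests. A last case statement produces the code of the successor. ∎

**Theorem 5.5.** *There are fixed 3-dimensional systems $\mathcal H_1,\mathcal H_2$ with fixed targets, in which every cycle is a λ-cycle with $\lambda=1$, such that the following hold.*

*(a) Every trajectory of $\mathcal H_1$ stops or ends in an infinite hypercycle with one fixed pattern, which has $m=1$. It is undecidable whether the trajectory from a given point reaches the target, and also whether it stops.*

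*(b) Reachability of the target in $\mathcal H_2$ is undecidable even for trajectories that, after their first cycle, are infinite hypercycles with one fixed reduced pattern. The cycles of this pattern act by shears.*

*Proof.* Let $(\ell_1,\ell_2,\ell_3,\ell_4)=(11,13,17,19)$.

(b) Represent $\mathbf c$ by $n=\prod\ell_i^{720c_i}$. Each $\ell_i-1$ divides $720$. So $n$ is $1$ modulo $\ell_i$ if $c_i=0$, and is $0$ otherwise.

For each $\mathrm{test}(i,\mathbf w)$ in the list of Lemma 5.4, use an $\ell_i$-site with one exit, and join these sites in a ring. In (3) we can prescribe the factors for $\rho=0$ and $\rho=1$ independently. Choose them to perform the test and the additions up to the next test. The trajectory then simulates the machine forever.

The target is the entry point of the first site that corresponds to the halting configuration. The pattern is reduced because laps through different pieces begin with different letters.

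(a) We compress the whole list into one site.

*Steps.* Append "if $c_1=1$, add $2\cdot\mathbf 1$" and $\mathrm{add}(-2\cdot\mathbf 1)$ to the list, and repeat the list cyclically. The new commands have no net effect before the machine halts. It halts exactly when the new test is applied to a positive vector, and we end the run at that moment.

Fix a large integer $J$. A *step* with parameter $\mathbf j\in\mathbb Z_{\ge1}^4$ adds $J\mathbf 1-\mathbf j$ to a positive vector. It adds $J\mathbf 1+\mathbf e_i$ to a vector whose only zero entry is $c_i$. Then $\mathrm{add}(\mathbf u)$ is the step with parameter $J\mathbf 1-\mathbf u$. The command $\mathrm{test}(i,\mathbf w)$ consists of two steps, with parameters $\mathbf w-\mathbf e_i$ and $2J\mathbf 1+\mathbf e_i-\mathbf w$.

We obtain a cyclic list of parameters $\mathbf j_t$, $t\in\mathbb Z/T$. Let $t^*$ be the first step of the new test.

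*A clock.* Let $\Lambda=\ell_1\ell_2\ell_3\ell_4$, and let $\nu_i$ be the $\ell_i$-adic valuation. Take a large power $\beta$ of $\Lambda$ and put $p_0=\beta^T-1$. Choose digits $0<h_t<\beta$ with $\nu_i(h_{t-1})=j_{t,i}<\nu_i(\beta)$ such that
$$\theta_t=\sum_{k\ge0}h_{t+k}\beta^{-k-1}=\frac{N_t}{p_0}$$
lies in $(0.49,0.5)$ for $t=t^*$ and in $(0,0.01)$ otherwise. This is possible for large $\beta$, because the integers with prescribed valuations contain an arithmetic progression.

The integer $N_t$ is congruent to $h_{t-1}$ modulo $\beta$, so $\nu_i(\theta_t)=j_{t,i}$. Moreover $N_{t+1}\equiv\beta N_t\pmod{p_0}$.

*The map.* Put $p=\Lambda p_0$ and $r(\rho)=\beta^{3T}+p_0\rho$. For integers $\rho\in[-p/2,p/2)$, the number $r(\rho)$ is positive and is $1$ modulo $p_0$. By the Chinese remainder theorem there is a positive integer $A=\Lambda^{J+1}G$ such that:

- $G$ is prime to $\Lambda$;
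- $G$ is divisible by the part prime to $\Lambda$ of every such $r(\rho)$;
- $A\equiv\beta\pmod{p_0}$.

Use one $p$-site with two exits. The exit $u\le0.49p\varepsilon$ re-enters the site with
$$n'=An/r(\rho),$$
which has the form (3). The exit $u>0.49p\varepsilon$ leads to a stationary target.

*Simulation.* Say that a positive integer $n$ represents $(t,\mathbf c)$ if $\nu_i(n)=c_i$ for all $i$ and $n\equiv\Lambda N_t\pmod{p_0}$. A representative of any pair can be computed. Put $\varphi=\rho/p$. The reduced denominator of $\varphi-\theta_t$ is the product of those $\ell_i$ with $c_i=0$. Two cases occur during the run.

If $\mathbf c$ is positive, then $\varphi=\theta_t$. So $\nu_i(\varphi)=j_{t,i}$, and $\varphi>0.49$ exactly when $t=t^*$.

If only $c_i$ is zero, then $\varphi=\theta_t+k/\ell_i$ for an integer $k\ne0$. For $t\ne t^*$ we have $|k|\le9$ and $\varphi<0.01+9/19<0.49$. For $t=t^*$ we have $i=1$ and $-10\le k\le-1$, and again $\varphi<0.49$. Since $0<|k|<11$, the integer $k$ is prime to $\Lambda$. Hence $\nu_i(\varphi)=-1$, and the other three valuations of $\varphi$ are zero.

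In both cases $\nu_i(r(\rho))=1+\nu_i(\varphi)$ for all $i$. Therefore $\nu_i(n')=c_i+J-\nu_i(\varphi)$, which is the result of step $t$. These valuations are non-negative, so $n'$ is an integer by the choice of $G$. Also $n'\equiv\beta n\equiv\Lambda N_{t+1}\pmod{p_0}$. Thus $n'$ represents the next pair.

The trajectory reaches the target if the machine halts, and never stops otherwise. Finally, every infinite trajectory of the system alternates between the first exit and finite runs through the loop piece. ∎

### 5.3 Recognising λ-Systems

We use Conway's encoding [7] of the same machine. Assign distinct odd primes to the counters and to the non-halting states, and let $p$ be their product. Encode a configuration as its state prime times the counter primes raised to the counter values. The halting configuration has code $1$.

One machine step is then a map $g(n)=\alpha_{n\bmod p}\,n$ with positive rationals $\alpha_r$. We put $\alpha_r=1$ for unused residues, so that $g$ is integer-valued. It is undecidable whether the orbit of an initial code $n_0$ contains a number congruent to $1$ modulo $p$. Such a number on the orbit must equal $1$.

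**Theorem 5.6.** *It is undecidable whether a 3-dimensional system is a λ-system, even among systems in which every cycle is a λ-cycle.*

*Proof.* Let $W>1$ be a power of two with $W\equiv1\pmod p$. Given $n_0$, build a $p$-site and a $2$-site.

The $p$-site has one exit segment $u=\rho\varepsilon$ for each integer $\rho\in[-p/2,p/2)$. For $\rho\ne1$, it re-enters the $p$-site with $\alpha_\rho n$. For $\rho=1$, it enters the $2$-site with $n$.

The $2$-site has a single exit. It enters the $p$-site with $n_0n/W$ if $n$ is even, and with $n_0W^2n$ if $n$ is odd. By Lemma 5.2, all cycles are λ-cycles.

Suppose that the orbit of $n_0$ reaches $1$. If $t\equiv1\pmod p$, then the orbit of $tn_0$ has the same residues and reaches $t$. So the trajectory entering with $n_0$ ends in a hypercycle in which $t$ takes the values $1,W^2,W,1,\dots$ in successive rounds. The distances of the corresponding λ-lines are proportional to
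$$1-W^{-2},\qquad W^{-1}-W^{-2},\qquad 1-W^{-1}.$$
The middle one is smaller than both others, so the system is not a λ-system.

Suppose that the orbit does not reach $1$, and consider any trajectory. If it enters the $p$-site and then takes the exit $\rho=1$, the number entered is an integer congruent to $1$ modulo $p$. The trajectory returns with a number $tn_0$, where the denominator of $t$ is a power of two. If $t$ is not an integer, neither is $tn_0$, and the trajectory stops after this visit. Otherwise $t\equiv1\pmod p$, and the exit $\rho=1$ is never taken again.

Allowing for an incomplete first visit, this exit and the exit of the $2$-site are each used at most three times. By Lemma 5.2, the private letters of exits occur only in the words $\sigma_i'$ of a pattern. So a hypercycle with four or more rounds uses neither of these two exits, and it uses the same sequence of the other exits in each round. Each of those multiplies $\varepsilon$ by a constant. Thus $\varepsilon$ changes geometrically from round to round, and the system is a λ-system. ∎

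### 5.4 λ-Systems in Dimension Four

We keep the map $g$ and simulate it with a queue, in the manner of De Mol's tag systems [8]. The letters are $\mathsf A,\mathsf B,\#,\mathsf E_0,\dots,\mathsf E_{p-1}$, and the state is a residue $c\in\{0,\dots,p-1\}$. One move removes the first letter $a$, appends a word $\pi(c,a)$, and adds $\omega(a)$ to the state modulo $p$. Put
$$\omega(\mathsf A)=1,\qquad\omega(\mathsf B)=\omega(\#)=0,\qquad\omega(\mathsf E_r)=-r,$$
$$\pi(p-1,\mathsf A)=\mathsf B,\qquad \pi(r,\#)=\mathsf E_r,\qquad\pi(r,\mathsf B)=\mathsf A^{p\alpha_r},\qquad\pi(r,\mathsf E_r)=\mathsf A^{r\alpha_r}\#.$$
All other words $\pi(c,a)$ are empty. The exponents are integers because $g$ is integer-valued.

From state $0$, the queue $\mathsf A^n\#$ becomes $\mathsf B^{\lfloor n/p\rfloor}\mathsf E_r$ in state $r=n\bmod p$. It then becomes $\mathsf A^{g(n)}\#$ in state $0$. So it is undecidable whether $\#$ is ever read in state $1$.

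Identify the letters with $1,\dots,q-1$, where $q=p+4$. Put $Q=pq$, which is odd, and $D=3Q+1$. Choose a multiple $\beta$ of $D$ such that $\gamma=(\beta+1)/Q$ is an integer greater than $4D$.

In a word of base-$\beta$ digits, the *offset* of a zero is the sum of the preceding digits modulo $Q$. The zero is *active* if its offset is not divisible by $q$. The word *encodes* $a_1\dots a_l$ if:

- it has exactly $l$ active zeros, and the $i$-th has offset $q\sum_{j<i}\omega(a_j)+a_i$;
- its digit sum is $q\sum_{j\le l}\omega(a_j)$ modulo $Q$.

A concatenation of encodings encodes the concatenation. The next lemma puts the whole table $\pi$ into one affine formula. We write $[\,\cdot\,]$ for the indicator of a condition.

**Lemma 5.7.** *There are integers $\kappa\ge4$, $C$ and $M$, with $-\beta^{\kappa-1}/2<M<0$, such that for all integers $0\le S<Q$ and $0\le k<\beta$,*
$$\beta^\kappa S+Mk+C=Q\,N(S,k)+S',\qquad S'=(S+k)\bmod Q,\tag{4}$$
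*where $N(S,k)$ is a $\kappa$-digit number with the following properties.*

*(a) If $k=0$ and $S=qc+a$ with $1\le a<q$, it encodes $\pi(c,a)$. Otherwise it encodes the empty word.*

*(b) It does not end in $0$ and has no factor $00$. It has a factor $01$ exactly when $k=0$ and $S=q+\#$.*

*Proof.* *Blocks.* Let $1\le i\le Q$, $j\in\{0,-2D\}$ and $0\le s<Q$. Let $z$ be an integer with $|z|<(D+1)\beta$ and $D\nmid z$. A *block* is the number
$$V=(S\gamma+i)\beta^3+(2-S\gamma)\beta^2+((S-s)\gamma+j)\beta+z .$$
Put $t=(S-s)\gamma+j+\lfloor z/\beta\rfloor$ and $b=[t<0]$. Since $|j+\lfloor z/\beta\rfloor|\le3D+1<\gamma-1$, we have $|t|<\beta$. The four digits of $V$ are
$$S\gamma+i-[S>0],\qquad \beta[S>0]+2-S\gamma-b,\qquad t+b\beta,\qquad z\bmod\beta .$$
Only the third can vanish, and it does so exactly when $t=0$. If $S\ne s$, then $t\neq0$ and $b=[S<s]$. If $S=s$ and $j=-2D$, then $t<0$. The digit sum is $i+j+(\beta-1)b$ plus a term independent of $i$ and $j$.

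*Cells.* For $0\le a<\beta$ and $e\in\{1,2\}$, a *cell of type $(s,a,e)$* consists of $Q$ blocks with
$$z=(s-S)\gamma+e+D(a-k).$$
This $z$ is admissible, since $Qz\equiv s-S+Qe\pmod D$ and $0<s-S+Qe<D$. The first block has $j=0$, and the others have $j=-2D$.

For $S=s$, the first block has $b=[k>a]$. As $\beta\equiv-1\pmod Q$, the digit sum of the cell is congruent to
$$i_1+\dots+i_Q+2D+2[S=s,\ k\le a]\pmod Q .$$
Only the first block can contain a zero. This requires $S=s$ and $k\le a$, and it does happen for $S=s$ and $k=a$. The zero is followed by the digit $e+D(a-k)$. Its offset within the cell is $i_1+2+(\beta-1)[s>0]$.

We can therefore prescribe this offset through $i_1$. We then choose $i_2,\dots,i_Q$ so that the digit sum is $2[S=s,\ k\le a]$ modulo $Q$.

*The last block.* The number $N$ will be a row of cells followed by the block with $i=1$, $j=-2D$, $s=0$ and
$$z=1-S\gamma+(S+Dk-S')/Q .$$
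This is an integer because $D\equiv1\pmod Q$. It is admissible because $Qz\equiv Q-S'\not\equiv0\pmod D$. The last block has no zero digit.

*Choice of cells.* Append cells from left to right. Treat each $s$ in turn, and for each $s$ treat $a=\beta-1,\dots,0$ in this order.

For $S=s$, cells made for other values of $s$ have no zeros and have digit sum $0$ modulo $Q$. While $(s,a)$ is treated, the digit sum of the row is the same modulo $Q$ for all inputs $(s,k)$ with $k\le a$. Hence a new cell of type $(s,a,2)$ can be chosen so that its zero, whenever present, is inactive.

Each such cell adds $2$ to the digit sum on input $(s,a)$. Since $Q$ is odd, fewer than $Q$ of them give the total required by (a), the last block included. Cells appended later add no zeros on this input and do not change its digit sum modulo $Q$.

For $a=0$, before making this adjustment, append one cell of type $(s,0,e)$ for each letter to be encoded, with the required offset. In these cells take $e=1$ if $s=q+\#$, and $e=2$ otherwise. Properties (a) and (b) follow.

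*The formula.* Let there be $r$ blocks in all, and put $\kappa=4r$. We have $\gamma(\beta^3-\beta^2+\beta-1)=(\beta^4-1)/Q$. So each block of a cell equals $S(\beta^4-1)/Q-Dk$ plus an integer constant. The last block has $(S+Dk-S')/Q$ in place of $-Dk$. Summing gives (4) with
$$M=D-QD\sum_{h=1}^{r-1}\beta^{4h}.$$
This is negative, and $|M|<2QD\beta^{\kappa-4}<\beta^{\kappa-1}/2$. ∎

**Theorem 5.8.** *There are integers $a_1,b_1,a_2,b_2$ and a rational half-plane such that, for the map*
$$f(x_1,x_2)=\begin{cases}(x_1-x_2,\ x_2)&\text{if }x_1\ge x_2,\\ (a_1x_1+b_1,\ a_2x_2+b_2)&\text{otherwise,}\end{cases}$$
*it is undecidable whether the orbit of a given integer point meets the half-plane.*

*Proof.* Put $\eta=M/\beta^\kappa$ and consider
$$(X,Y)\mapsto\begin{cases}(X-Y+\eta,\ Y)&\text{if }X+\frac12\ge Y,\\ (\beta^\kappa X+C,\ \beta^{\kappa-1}Y)&\text{otherwise.}\end{cases}\tag{5}$$
The coordinates $x_1=2\beta^\kappa(X+\frac12-\eta)$ and $x_2=2\beta^\kappa(Y-\eta)$ bring (5) to the stated form, with integer coefficients.

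Represent a digit word $w$ of length $l\ge3$ and a residue $0\le S<Q$ by
$$X=Q\operatorname{val}(w)+S,\qquad Y=Q\beta^{l-1},$$
where $\operatorname{val}(w)$ is the value of $w$ in base $\beta$. The first digit of $w$ is $k=\lfloor X/Y\rfloor$. Since $|j\eta|<\frac12$ for $0\le j<\beta$, the first branch is taken exactly $k$ times. The second branch then gives $X'=\beta^\kappa(X-kY)+Mk+C$. By (4), this round removes the digit $k$, appends $N(S,k)$, and replaces $S$ by $S'$.

Start with $S=0$ and an encoding of $\mathsf A^{n_0}\#$ made of triples $h\,0\,h'$ with $2\le h,h'\le Q+1$. At every stage, $S$ is the sum of the digits removed so far, modulo $Q$.

We claim that once $j$ active zeros have been removed, the stream of all digits written so far encodes the stream of all letters written by the queue machine after $j$ moves. Both streams include their initial words. Indeed, the next active zero is removed with $S=qc+a$, where $c$ and $a$ are the state and the letter of the next move. It appends an encoding of $\pi(c,a)$. Every other digit appends an encoding of the empty word.

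Every digit is eventually removed, so every move is simulated. By Lemma 5.7(b), the stream never contains $00$, and it contains $01$ exactly when $\#$ is read in state $1$.

Finally, a round meets the half-plane $X+\frac12<2Y/\beta^2$ exactly when its starting point satisfies $X-kY<2Q\beta^{l-3}$. This says that the two digits after $k$ are $00$ or $01$. ∎

Two pieces are the fewest possible here. For a single planar affine map, the question is decidable as in Lemma 3.2.

**Theorem 5.9.** *There is a fixed 4-dimensional λ-system in which reachability of a fixed point is undecidable, and in which every trajectory stops or ends in an infinite hypercycle with $m=1$.*

*Proof.* Put $u=(X+\frac12)/Y$, $\varepsilon=1/Y$ and $\mu=\beta^{\kappa-1}$. The branches of (5) become $(u-1+\eta\varepsilon,\varepsilon)$ and $(\beta u+C'\varepsilon,\varepsilon/\mu)$ for a rational $C'$. On the simulating orbits, $0<u<\beta$. Take three pieces in the strip $0<\varepsilon\le1$:

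1. $\{1\le u\le\beta+6\}$, with the first branch;
2. $\{2/\beta^2\le u<1,\ 0\le\beta u+C'\varepsilon\le\beta\}$, with the second branch followed by four applications of the inverse of the first;
3. $\{0\le u<2/\beta^2\}$, mapped to a distant target.

Since $-\frac12<\eta<0$, every lap through piece 2 is followed by at least four laps through piece 1. These undo the inverses.

The images of the pieces may overlap, so we add a coordinate $\zeta$. Put the pieces in the plane $\zeta=0$, let the map of piece $i$ add $i$ to $\zeta$, and apply Lemma 5.1 with $d=4$. Before the return tube, insert one more layer that translates body $i$ back to $\zeta=0$. At relative height $t<1$ this body lies in $\zeta=(1-t)i$, so the new prisms are disjoint.

By Theorem 5.8, reachability of the target is undecidable. The proof of Lemma 5.2 applies with piece 1 as the loop piece, so all cycles are λ-cycles. All rounds of a hypercycle have the same number of laps through piece 2, and each such lap divides $\varepsilon$ by $\mu$. Hence every hypercycle is a λ-hypercycle. Every infinite trajectory alternates between piece 2 and finite runs through piece 1. ∎

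## 6 Conclusions

In dimension three, all ultimately cyclic trajectories can be analysed exactly, with no collinearity assumption. Reachability becomes undecidable at the next level, a hypercycle with one inner cycle, even when every cycle is a λ-cycle. On hypercycles known to be infinite, with a given reduced pattern, translations give a decidable problem and shears give an undecidable one.

Two questions remain open. Theorem 4.4 assumes that the hypercycle is infinite, and we do not know whether this can be tested for translation patterns. Example 5.3 relates the question to the point-to-interval problem for expansions in a rational base, discussed in [11]. We also do not know whether Theorem 5.9 holds in dimension three, since Theorem 5.5 guarantees the λ-property only for cycles.
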